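# Controlling Moments with Non-Universal Kernel Stein Discrepancies

Claude

*Autonomous unpublished manuscript*

**Abstract**

The diffusion kernel Stein discrepancy (DKSD) is known to control the moments of a dissipative target when its base kernel is universal, and the known quantitative bounds need a Fourier transform with no zeros. We show that positivity of the Fourier transform near the origin is enough. For diffusion matrices of at most linear growth, every such kernel, including a band-limited one, gives a DKSD that exactly characterizes $q$-Wasserstein convergence. More generally, this holds when the growth rate $M$ of the diffusion matrix satisfies $\int^\infty dt/M(t)=\infty$. Neither this condition nor the low frequencies can be dispensed with. We also prove a rate of convergence common to all these kernels and show that it is optimal. Further consequences are a polynomial rate for a spline kernel and the exact rate for the exponentiated quadratic kernel, which changes form at Gaussian tails.

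## 1 Introduction

Let $P$ be a distribution on $\mathbb R^D$ whose density is known up to normalization, and let $Q$ approximate it. A kernel Stein discrepancy (KSD) compares the two without integrating against $P$. To interpret a small KSD, one needs to know that it forces
$$\sup_{f\in\mathcal F}|\mathbb E_Qf-\mathbb E_Pf|$$
to be small for a class $\mathcal F$ of interest. This article concerns functions of polynomial growth, and hence moments.

Kanagawa et al. [2022] obtained such control for the DKSD of Barp et al. [2019], extending the work of Gorham and Mackey [2017] on bounded functions. Their main result, Proposition 3.4, uses a kernel $\Phi(x-y)$ whose Fourier transform vanishes nowhere, and a tilted linear kernel supplies uniform integrability. The revised version [Kanagawa et al., 2025], which builds on Barp et al. [2024], characterizes $q$-Wasserstein convergence exactly with universal base kernels and gives rates for Matérn kernels. Liu et al. [2026] survey the area.

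These results ask the kernel to see every frequency. The bound of Kanagawa et al. [2022, Proposition 6.7] contains a factor of the form $\sup_{|\omega|\le\Omega}\hat\Phi(\omega)^{-1}$, so one zero of a continuous $\hat\Phi$ makes it vacuous for large $\Omega$. Missing frequencies can be recovered if the unknown measure is assumed in advance to have compact support [Sriperumbudur et al., 2010] or rapid decay [Batenkov et al., 2019, Isaev and Novikov, 2020]. A convergence diagnostic cannot assume this of $Q$.

Our starting point is that no such assumption is needed: the low frequencies of the DKSD force $Q$ to inherit the tail decay of $P$. The other frequencies can then be recovered by the quasi-analyticity argument of Bang [1953]. This leads to three contributions. First, we remove universality from the characterization of $q$-Wasserstein convergence. Second, we prove a DKSD bound that tolerates gaps in the spectrum and assumes neither uniform integrability nor Wasserstein decay of the diffusion. Third, we show that the hypotheses and the resulting rate are sharp for spherically symmetric targets in every dimension.

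## 2 Background

### 2.1 Notation and definitions

**Weights and constants.** We write $r=r(x)=(1+|x|^2)^{1/2}$ and $\hat g(\omega)=\int g(x)e^{-\mathrm i\langle\omega,x\rangle}dx$. The *spectrum* of $g$ is the support of $\hat g$. The cutoff $\chi_R=\chi_1(\cdot/R)$ is smooth, takes values in $[0,1]$, equals 1 for $|x|\le R$ and vanishes for $|x|\ge2R$. Positive constants $c,C$ may change between occurrences. They never depend on $Q$ or on the parameters $n,i,j,\Omega$ used below.

**Metrics.** Fix $q>0$, and let $\mathcal P_q$ be the set of probability measures that integrate $r^q$. By *$q$-Wasserstein convergence* we mean weak convergence together with uniform integrability of $r^q$. For an integer $k\ge1$, put
$$d_{q,k}(P,Q)=\sup\{|\mathbb E_Qf-\mathbb E_Pf|:\ f\in C^k,\ \|\nabla^lf\|\le r^q\text{ for }0\le l\le k\}.$$
When $q\ge1$, the pseudo-Lipschitz metric $d_{\mathcal F_q}$ of Kanagawa et al. [2022] is at most $3d_{q,3}$, and the Wasserstein distance $W_1$ is at most $d_{q,1}$.

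### 2.2 The diffusion Stein operator

Let $P\in\mathcal P_q$ have a positive $C^1$ density $p$, and let $m$ be a $C^1$ field of invertible matrices. The operator of Gorham et al. [2019] is
$$\mathcal Tg=p^{-1}\operatorname{div}(pmg)=2\langle b,g\rangle+\langle m,\nabla g\rangle,\qquad 2b_j=p^{-1}\textstyle\sum_i\partial_i(pm_{ij}).$$
For scalar $V$ it satisfies $\mathcal T(Vg)=V\mathcal Tg+\langle\nabla V,mg\rangle$. The next two conditions are assumed unless we say otherwise.

**Condition 2.1** (Dissipativity and linear drift). We have $|b|\le Cr$ and $2\langle b,x\rangle+\operatorname{tr}m\le-\alpha|x|^2+\beta$ for some $\alpha,\beta>0$.

**Condition 2.2** (Growth of the diffusion matrix). We have $\|m\|\le Cr^2/N(r)$, where $N(1)=1$ and, for some $0<\kappa_0\le\kappa_1$,
$$t^{\kappa_0}\le N(ty)/N(y)\le t^{\kappa_1}\qquad(t,y\ge1).$$

The Langevin operator $m=I$ corresponds to $N(t)=t^2$. The whole linear growth case of Kanagawa et al. [2022, 2025] is covered by $N(t)=t$. We define
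$$a_j=N^{-1}(j),\qquad \lambda_n=\sum_{j=1}^n\frac1{a_j},\qquad \ell_n=n\log\Big(e+\frac n{a_n}\Big).$$
Write $M(t)=t^2/N(t)$. Since $\sum_j1/a_j=\int_1^\infty\lfloor N(t)\rfloor t^{-2}dt$, we have $\lambda_n\to\infty$ exactly when
$$\int_1^\infty\frac{dt}{M(t)}=\infty.\tag{1}$$

The last condition is used only for upper bounds on $d_{q,k}$.

**Condition 2.3** (Smoothness of order $k$). The coefficients $b$ and $m$ are $C^k$, their derivatives up to order $k$ grow at most polynomially, and $\|\nabla m\|=o(r)$.

### 2.3 The diffusion kernel Stein discrepancy

Let $L$ be a matrix-valued kernel whose derivatives of order at most one in each argument are bounded and continuous. Let $w=r^s$, where $s\le q-1$ and $w\|m\|\le Cr^q$. The choice $s=q-2$ is always allowed, and so is $s=q-1$ when $\|m\|\le Cr$. We use the kernel
$$K(x,y)=w(x)L(x,y)w(y)+r(x)^{q-2}(1+\langle x,y\rangle)\,r(y)^{q-2}I.\tag{2}$$
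For $s=q-1$ this is the tilted sum proposed by Kanagawa et al. [2022, Section 3.3]. Their extra tilting amounts to increasing $q$.

Writing $\mathcal H_K$ for the reproducing kernel Hilbert space, the DKSD of $Q\in\mathcal P_q$ is
$$S(Q)=\sup_{\|g\|_{\mathcal H_K}\le1}|\mathbb E_Q\mathcal Tg|.$$
On this unit ball, $|g|\le Cr^{q-1}$ and $|\mathcal Tg|\le Cr^q$. Hence $S(Q)^2=\iint h_p\,dQ\,dQ$, where the Stein kernel $h_p$ is continuous and $|h_p(x,y)|\le Cr(x)^qr(y)^q$ [Barp et al., 2019, Theorem 1].

We call $L$ *translation invariant* if $L(x,y)=\Phi(x-y)I$ with real $\Phi(x)=\int e^{\mathrm i\langle\omega,x\rangle}\Lambda(d\omega)\in C^2$. Here $\Lambda$ is a finite positive measure, and $\Lambda'$ denotes the density of its absolutely continuous part.

## 3 Main results

### 3.1 Low frequencies control moments

For $\omega_0\in(0,1]$, let $\mathcal B(\xi)$ be the space of complex $L^2$ vector fields with spectrum in the closed ball $B(\xi,\omega_0)$. These fields and their gradients vanish at infinity.

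**Definition 3.1** (Low-frequency universality). The kernel $L$ is *low-frequency universal* if, for some $\omega_0$, every real $g\in\mathcal B(0)$ is a limit of elements of $\mathcal H_L$ in the norm $\sup|g|+\sup\|\nabla g\|$.

Every $C_0^1$-universal kernel has this property. So does every translation-invariant kernel with $\Lambda'>0$ almost everywhere near the origin: restrict $\hat g$ to $\{\Lambda'>1/j\}$ and let $j\to\infty$. An example is the band-limited kernel $\Phi(x)=\prod_d\sin(x_d)/x_d$, which is not even characteristic.

**Theorem 3.2** (Moment control without universality). *Suppose that (1) holds and that $L$ is low-frequency universal. For $Q_1,Q_2,\ldots\in\mathcal P_q$, we have $S(Q_l)\to0$ if and only if $Q_l\to P$ in the $q$-Wasserstein sense.*

The proof is in Section 6.3. For $q\ge1$, both statements are equivalent to $d_{\mathcal F_q}(P,Q_l)\to0$, by Proposition 3.1 of Kanagawa et al. [2022].

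### 3.2 Spectral gaps and DKSD bounds

In the rest of Section 3 and in Section 4, $L$ is translation invariant. Fix $\omega_0$, and for $\eta\in(0,1]$ let
$$\Sigma(\eta)=\{\xi:\ \Lambda'\ge\eta^2\text{ almost everywhere on }B(\xi,\omega_0)\}.$$
The next result says that a frequency is controlled as soon as it lies within reach of $\Sigma(\eta)$.

**Theorem 3.3** (A bound across spectral gaps). *Assume Condition 2.3. There are constants $A,C,c_1>0$, independent of $\Phi$ and $\eta$, with the following property. Let $\Omega\ge2$, $i=\lceil A\log\Omega\rceil$ and $n\ge i$. Suppose that $0\in\Sigma(\eta)$, and that for every $|\omega|\le\Omega$ there is $\xi\in\Sigma(\eta)$ with $|\omega-\xi|\le c_1(\lambda_n-\lambda_i)$. Then, for every $Q\in\mathcal P_q$,*
$$S(Q)\le\eta e^{-A\ell_n}\quad\Longrightarrow\quad d_{q,k}(P,Q)\le C\Omega^{-k}.$$

With $n=i$ we obtain a bound of the traditional kind, in which the kernel sees all frequencies up to $\Omega$. At the other extreme, using only $\xi=0$ gives a rate that is independent of the high frequencies.

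**Corollary 3.4** (A common rate). *Assume Condition 2.3, and let $\Lambda'$ be bounded away from zero near the origin. For every $n\ge1$ and $Q\in\mathcal P_q$,*
$$S(Q)\le e^{-\ell_n}\quad\Longrightarrow\quad d_{q,k}(P,Q)\le C\lambda_n^{-k}.$$

Both results are proved in Section 6.4. For the Langevin operator, $k=3$, $q\ge1$ and small $\varepsilon=S(Q)$, the corollary gives
$$d_{\mathcal F_q}(P,Q)\le C\left(\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\right)^{3/2}.$$

### 3.3 The conditions and the rate are sharp

A *radial model* consists of a radial density $p$ and a matrix $m=\mu I$ satisfying Condition 2.1, where $\mu$ is radial and $\mu\asymp M(r)$.

**Theorem 3.5** (Failure of separation). *In any radial model, there is $Q\in\mathcal P_q$ with $Q\ne P$ and $S(Q)=0$ in each of the following cases.*

*(a) $\Lambda$ gives no mass to some punctured ball $\{0<|\omega|<t\}$, $t>0$.*

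*(b) The integral in (1) is finite, and $\Lambda$ gives no mass to some shell $\{t_1<|\omega|<t_2\}$, $0<t_1<t_2$.*

*Part (b) also holds if Condition 2.2 is dropped and $\mu\asymp r^2$.*

The last sentence covers the quadratic growth case of Kanagawa et al. [2022], which is used for Student targets. Band-limited kernels therefore cannot be used there.

**Theorem 3.6** (Optimality of the common rate). *Consider a radial model satisfying (1), and let $\Lambda$ have compact support. For every large $n$, there is $Q$ with*
$$\tfrac12\le dQ/dP\le\tfrac32,\qquad S(Q)\le e^{-\ell_n},\qquad d_{q,k}(P,Q)\ge c\lambda_n^{-k}.$$
*The lower bound also holds for $W_1$ when $k=1$, and for $d_{\mathcal F_q}$ when $k=3$ and $q\ge1$.*

The proofs are in Section 6.5.

## 4 Examples

### 4.1 Exact rates for exponential-power targets

For $\gamma>0$, take $p\propto e^{-r^\gamma}$ and $m=r^{2-\gamma}I$. Then $2b=-\gamma x+(2-\gamma)r^{-\gamma}x$, so this is a radial model with $N(t)=t^\gamma$. It satisfies Condition 2.3 for every $k$. The case $\gamma=2$ is the standard Gaussian with the Langevin operator.

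**Corollary 4.1.** *Let $t=\log(1/\varepsilon)$. As $\varepsilon\to0$, the worst-case error $\sup\{d_{q,k}(P,Q):Q\in\mathcal P_q,\ S(Q)\le\varepsilon\}$ has the following exact order.*

| Tail exponent | $\Phi(x)=\prod_d\sin(x_d)/x_d$ | $\Phi(x)=\exp(-\lVert x\rVert^2/2)$ |
|---|---|---|
| $0<\gamma<1$ | $1$ | $t^{-k/2}$ |
| $\gamma=1$ | $(\log t)^{-k}$ | $t^{-k/2}$ |
| $1<\gamma\le2$ | $(t/\log t)^{-k(1-1/\gamma)}$ | $t^{-k/2}$ |
| $\gamma>2$ | $(t/\log t)^{-k(1-1/\gamma)}$ | $(t/\log t)^{-k(1-1/\gamma)}$ |

The proof is in Section 6.5. For the exponentiated quadratic (EQ) kernel, dividing by $\hat\Phi$ reaches only frequencies of order $t^{1/2}$. The last row shows that this is suboptimal for light-tailed targets, even though the kernel is universal.

### 4.2 A spline kernel

The cubic B-spline kernel has $\Lambda'(\omega)\propto\prod_d\{\sin(\omega_d/2)/\omega_d\}^4$, which vanishes on infinitely many hyperplanes.

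**Corollary 4.2.** *Suppose that $\|m\|\le Cr$ and that Condition 2.3 holds. For this kernel there is $c>0$ such that $d_{q,k}(P,Q)\le CS(Q)^c$ whenever $S(Q)\le1$.*

*Proof.* Take $N(t)=t$, $\omega_0=1$ and $\eta=c\Omega^{-2D}$. Then $\Sigma(\eta)$ contains $0$ and every point of $\pi(2\mathbb Z+1)^D$ of norm at most $\Omega+\pi\sqrt D$. Since $\lambda_{li}-\lambda_i\ge\log(l/2)$, Theorem 3.3 applies with $n=li$ for a fixed large integer $l$. Here $\ell_n\le C\log\Omega$, so $S(Q)\le c\Omega^{-C}$ implies $d_{q,k}(P,Q)\le C\Omega^{-k}$. Values of $S(Q)$ bounded away from zero are covered by (6) below. ∎

## 5 Conclusion

Under (1), the DKSD needs only an arbitrarily small neighborhood of zero frequency to control moments. We have also determined the best rate shared by all kernels that see such a neighborhood.

Our constants are not explicit in the dimension, the lower bounds concern radial targets, and we do not optimize the exponents for kernels of finite smoothness. Spectra that accumulate at the origin without containing a neighborhood of it remain to be classified.

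## 6 Proofs of main results

### 6.1 Preliminary estimates

Condition 2.2 gives $(j/i)^{1/\kappa_1}\le a_j/a_i\le(j/i)^{1/\kappa_0}$ for $i\le j$. Put $\Pi_0=1$ and $\Pi_j=a_1\cdots a_j$. For each fixed $l$,
$$\Pi_j\le a_j^j\le e^{j/\kappa_0}\Pi_j,\qquad \Pi_{j+l}\le C^{j+1}\Pi_j.\tag{3}$$
For integers $n'=tn\ge n$,
$$\lambda_{n'}\le t\lambda_n,\qquad \ell_{n'}\ge\frac{t\,\ell_n}{1+\kappa_0^{-1}\log t}.\tag{4}$$
The last bound uses $\log(e+y)\le(1+\log T)\log(e+y/T)$ with $T=t^{1/\kappa_0}$.

For a positive $C^1$ function $V$, the product rule and Conditions 2.1 and 2.2 give
$$\mathcal T(-Vx)\ge Vr^2\Big\{\alpha-\frac C{r^2}-\frac{C|x|\,|\nabla\log V|}{N(r)}\Big\}.\tag{5}$$
As in Kanagawa et al. [2022, Lemma 3.7], let $h_0=\mathcal T(-r^{q-2}x)$. The field $r^{q-2}x$ has $\mathcal H_K$-norm at most $\sqrt D$, so
$$h_0\ge\tfrac\alpha2r^q-C,\qquad|\mathbb E_Qh_0|\le\sqrt D\,S(Q),\qquad\mathbb E_Qr^q\le C(1+S(Q)).\tag{6}$$

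Stein's identity $\mathbb E_P\mathcal Tg=0$ holds for every $g\in C^1$ with $\mathbb E_P[r|g|+|\mathcal Tg|]<\infty$. To see this, apply the divergence theorem to $pm\chi_Rg$ and let $R\to\infty$, using $|\nabla\chi_R|\le C/r$ and $\|m\|\le Cr^2$. In particular, $S(P)=0$.

### 6.2 From low frequencies to tails and high frequencies

For $Q\in\mathcal P_q$, define
$$\delta_\xi(Q)=\sup\{|\mathbb E_Q\mathcal T(wg)|:\ g\in\mathcal B(\xi),\ \|g\|_{L^2}\le1\}.$$
Let $\sigma$ and $J$ be as in Lemma 7.2. For a constant $B\ge2/\omega_0$, put
$$\varrho_n=B(n+a_n),\qquad\phi_n(x)=\sigma(x/\varrho_n)^{2n}.$$
The spectrum of $\phi_n$ lies in $B(0,\omega_0)$. For each $l\ge1$, the derivative $\nabla^l\log\phi_n$ is bounded uniformly in $n$.

**Lemma 6.1** (Low frequencies enforce tail decay). *There are constants $B,A_0,n_0,C_0,c_0$ such that, for $n\ge n_0$,*
$$\|\phi_nr^j\|_{L^2}\le e^{(A_0-1)\ell_n}\Pi_j\quad(0\le j\le3n),\qquad\phi_n\ge e^{-c_0N(r)}.\tag{7}$$
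*If moreover $\delta_0(Q)\le e^{-A_0\ell_n}$, then*
$$\mathbb E_Q[\phi_nr^j]\le C_0^{j+1}\Pi_j\quad(0\le j\le2n),\qquad\mathbb E_Q\big[\phi_ne^{2c_0\min(N(r),n)}\big]\le C.\tag{8}$$

*Proof.* Let $j_0=2\lceil|s|\rceil+2$ and $n_0=j_0+D$. From $\sigma\le Cr^{-2}$ and $r(x)\le\varrho_nr(x/\varrho_n)$, we get $\|\phi_nr^j\|_{L^2}\le C^n\varrho_n^{j+D/2}$ for $j\le3n$. Also,
$$\varrho_n^j/\Pi_j\le\{B(1+n/a_n)\}^{3n}\prod_{i\le n}(n/i)^{1/\kappa_0}.$$
The product is at most $e^{n/\kappa_0}$, and $\ell_n\ge n$. So the first part of (7) holds for any $B$, with $A_0$ depending on $B$.

Lemma 7.2 and Condition 2.2 give, with $C$ independent of $B$,
$$-\log\phi_n+|x|\,|\nabla\log\phi_n|\le Cn\min\{(r/\varrho_n)^{\kappa_0},(r/\varrho_n)^{\kappa_1}\}\le\frac{CnN(r)}{N(\varrho_n)}\le CB^{-\kappa_0}N(r).\tag{9}$$

Given $j\le2n$, let $l\ge0$ be the least integer with $s+2l+2\ge j$. Both $2l+1$ and $s+2l+2$ are at most $j'=j+j_0\le3n$. Since $r^{2l}$ is a polynomial, $g=-\phi_nr^{2l}x$ belongs to $\mathcal B(0)$. The hypothesis and the first part of (7) give $|\mathbb E_Q\mathcal T(wg)|\le\Pi_{j'}$.

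For all sufficiently large $B$, (5) and (9) give
$$\mathcal T(wg)\ge\phi_nr^{s+2l+2}\Big\{\frac{3\alpha}4-\frac C{r^2}-\frac{C(l+1)}{N(r)}\Big\}.$$
The expression in braces is at least $\alpha/2$ when $r\ge C_1a_{l+1}$, for a suitable $C_1\ge1$. It is at least $-C(l+1)$ everywhere. Therefore
$$\tfrac\alpha2\mathbb E_Q[\phi_nr^j]\le\Pi_{j'}+Cj'(C_1a_{j'})^{j'}.$$
By (3), the first part of (8) follows, with $C_0\ge1$ independent of $B$.

Put $C_2=(eC_0)^{\kappa_1}$. For $j\ge1$, the inequality $N(r)\ge C_2j$ implies $r\ge eC_0a_j$. Markov's inequality thus gives $\mathbb E_Q[\phi_n1\{N(r)\ge C_2j\}]\le C_0e^{-j}$ for $0\le j\le n$. Summing proves the second part of (8) with $c_0=1/(4C_2)$.

Since $c_0$ does not depend on $B$, we can now fix $B$ so large that (9) yields the second part of (7). We then fix $A_0$. ∎

Lemma 7.2 also shows that $\phi_n\to1$ and $\nabla\phi_n\to0$ pointwise and boundedly. By (8) and Fatou's lemma, $\delta_0(Q)=0$ implies that $Q$ has all moments. This applies to $P$, by Stein's identity.

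Let $e_1,\dots,e_D$ be the standard basis, and let $F_n(\omega)\in\mathbb C^D$ have components $\mathbb E_Q\mathcal T(w\phi_ne^{\mathrm i\langle\omega,x\rangle}e_d)$.

**Lemma 6.2** (Extrapolation). *There is $c_1>0$ with the following property. Suppose that $n\ge n_0$, $0\le i\le n$ and $\max\{\delta_0(Q),\delta_\xi(Q)\}\le e^{-A_0\ell_n}$. If $|\omega-\xi|\le c_1(\lambda_n-\lambda_i)$, then*
$$|F_n(\omega)|\le C(1+|\xi|+|\omega|)e^{-i}.$$

*Proof.* Write $\omega=\xi+t_*\theta$ with $|\theta|=1$ and $t_*\ge0$, and put $W=1+|\xi|+|\omega|$. Let $F(t)$ be a component of $F_n(\xi+t\theta)$ on $[0,t_*]$. Differentiating $j\le n$ times multiplies the test field by $(\mathrm i\langle\theta,x\rangle)^j$. By (8) and (3), there is $C_3\ge1$ such that
$$|F^{(j)}(t)|\le C(W+j)\,\mathbb E_Q[\phi_nr^{j+j_0}]\le WC_3^{j+1}\Pi_j.$$
At $t=0$ the test field is $w$ times an element of $\mathcal B(\xi)$, so (7) gives $|F^{(j)}(0)|\le e^{-n}\Pi_j$. Apply Lemma 7.1 to $F/(WC_3)$ with $\beta_j=C_3a_j$, and take $c_1=1/(eC_3)$. ∎

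### 6.3 Characterization of $q$-Wasserstein convergence

*Proof of Theorem 3.2.* We first show that $\delta_0(Q)=0$ implies $Q=P$. Such a $Q$ has all moments. Since $\lambda_n\to\infty$, we may let $n\to\infty$ and then $i\to\infty$ in Lemma 6.2. This gives
$$\mathbb E_Q\mathcal T(we^{\mathrm i\langle\omega,x\rangle}e_d)=0\quad\text{for all }\omega\text{ and }d.$$
By Fourier inversion, $\mathbb E_Q\mathcal T(wg)=0$ for $g\in C_c^\infty$, and hence for $g\in C_c^1$. Taking $g=(wpm)^{-1}v$ shows that $\int(\operatorname{div}v)\,p^{-1}dQ=0$ for every $v\in C_c^\infty$. Thus $p^{-1}Q$ is a multiple of Lebesgue measure, and $Q=P$.

Now suppose $S(Q_l)\to0$. By (6), the $q$-th moments are bounded, so the sequence is tight. Let $Q\in\mathcal P_q$ be a subsequential weak limit. For real $g\in\mathcal B(0)$ and $g'\in\mathcal H_L$,
$$|\mathbb E_{Q_l}\mathcal T(wg)|\le\|g'\|_{\mathcal H_L}S(Q_l)+C\{\sup|g-g'|+\sup\|\nabla(g-g')\|\}.$$
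By Definition 3.1, the left side tends to zero. The function $\mathcal T(wg)$ is continuous and $o(r^q)$, so $\mathbb E_Q\mathcal T(wg)=0$. Taking real and imaginary parts gives $\delta_0(Q)=0$. Hence $Q_l\to P$ weakly.

By (6), $\mathbb E_{Q_l}h_0\to0=\mathbb E_Ph_0$. Along a weakly convergent sequence, a nonnegative continuous function whose integrals converge to the finite limiting integral is uniformly integrable. Applying this to $h_0+C\ge\alpha r^q/2$ proves $q$-Wasserstein convergence.

Conversely, suppose $Q_l\to P$ in the $q$-Wasserstein sense. Then $Q_l\otimes Q_l$ converges weakly to $P\otimes P$ and uniformly integrates $r(x)^qr(y)^q$. The double integral formula gives $S(Q_l)\to S(P)=0$. ∎

### 6.4 DKSD bounds

*Proof of Theorem 3.3.* We follow the truncation and mollification scheme of Kanagawa et al. [2022], with Lemma 6.2 in place of their estimate of the RKHS norm.

**Step 1: Controlling frequencies up to $\Omega$.** If $\xi\in\Sigma(\eta)$, then each $g\in\mathcal B(\xi)$ lies in the complexification of $\mathcal H_L$, with
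$$\|g\|_{\mathcal H_L}^2\le(2\pi)^{-2D}\int_{B(\xi,\omega_0)}|\hat g|^2/\Lambda'\le\eta^{-2}\|g\|_{L^2}^2.$$
So $\delta_\xi(Q)\le e^{-A\ell_n}$. We take $A\ge A_0$. Since $n\ge A\log2$, enlarging $A$ makes $n$ exceed any fixed number.

Given $|\omega|\le\Omega$, choose $\xi$ as in the theorem, replacing it by $0$ if $0$ is closer to $\omega$. Then $|\xi|\le2\Omega$, and Lemma 6.2 gives
$$\sup_{|\omega|\le\Omega}|F_n(\omega)|\le C\Omega^{1-A}.\tag{10}$$

**Step 2: Choosing the truncation.** Let $j=\lceil A_1\log\Omega\rceil$, where $A_1$ is a large constant fixed before $A$. We take $A\ge A_1$, so $j\le n$. Put
$$R=a_j/3,\qquad\chi=\chi_R,\qquad U=\min(1/\phi_n,\,e^{c_0j}).$$
For large $A_1$, we have $R\ge1$, and $h_0\ge\alpha r^q/4$ for $|x|\ge R$.

On the support of $\chi$ we have $r\le a_j$, so $U=1/\phi_n$ there by (7). Everywhere, $U\le e^{c_0\min(N(r),n)}$. Also, $N(r)\ge3^{-\kappa_1}j$ when $r\ge R$. For any fixed $\Gamma$, (8) and the Cauchy–Schwarz inequality therefore give
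$$\mathbb E_Q[\phi_nUr^\Gamma]\le C,\qquad\mathbb E_Q[r^\Gamma1\{R\le|x|\le2R\}]\le Ca_j^\Gamma e^{-c_03^{-\kappa_1}j}\le C\Omega^{-k},\tag{11}$$
provided $c_03^{-\kappa_1}A_1\ge2k$.

The function $\log U$ is uniformly Lipschitz, and $1\le U\le C\Omega^{c_0A_1}$. Treating $|y|\le1$ and $|y|>1$ separately, we obtain
$$U(x-y)\le CU(x)(1+\Omega|y|)^{c_0A_1}.\tag{12}$$

**Step 3: Smoothing the Stein solution.** Let $f$ be either a test function for $d_{q,k}$ or the function $h_0$, and put $\bar f=f-\mathbb E_Pf$. Lemma 7.3 provides $g\in C^k$ with $\mathcal Tg=\bar f$ and uniform polynomial bounds on its derivatives. Put
$$G=\frac{\chi g}{w\phi_n},\qquad\tilde b=2b+m^\top\nabla\log(w\phi_n).$$
For any $C^1$ field $E$,
$$\mathcal T(w\phi_nE)=w\phi_n\{\langle m,\nabla E\rangle+\langle\tilde b,E\rangle\}.\tag{13}$$
Consequently
$$h:=\langle m,\nabla G\rangle=\frac{\chi\bar f+\langle\nabla\chi,mg\rangle}{w\phi_n}-\langle\tilde b,G\rangle$$
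is also $C^k$. The derivatives of $G$ and $h$ up to order $k$ are bounded by $Cr^CU$.

Let $\psi$ be a real Schwartz function such that $\hat\psi$ is supported in the unit ball and equals 1 near the origin. Put $\psi_\Omega=\Omega^D\psi(\Omega\,\cdot)$. All moments of $\psi$ of positive order vanish, so Taylor's theorem gives
$$\Big|\int v\psi_\Omega-v(0)\Big|\le CW\Omega^{-k}\quad\text{whenever }\|\nabla^kv(y)\|\le W(1+\Omega|y|)^C.\tag{14}$$
Let $E=G-G*\psi_\Omega$. By (12) and (14), both $|E|$ and $|h-h*\psi_\Omega|$ are at most $C\Omega^{-k}r^CU$. As in Friedrichs' commutator lemma, write
$$\langle m,\nabla E\rangle(x)=(h-h*\psi_\Omega)(x)+\int\langle m(x-y)-m(x),\nabla G(x-y)\rangle\psi_\Omega(y)\,dy.$$

Split $\nabla G(x-y)$ into its Taylor polynomial in $y$ of degree $k-2$ (zero if $k=1$) and a remainder. The polynomial contributes to the inner product a $C^k$ function of $y$ that vanishes at $0$, to which (14) applies with $W=Cr^CU$. The remainder contributes at most $C|y|^kr^CU(1+\Omega|y|)^C$. The integral is thus also bounded by $C\Omega^{-k}r^CU$. By (13) and (11),
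$$|\mathbb E_Q\mathcal T(w\phi_nE)|\le C\Omega^{-k}.$$

Next, $\|G\|_{L^1}\le Ca_j^Ce^{c_0j}\le C\Omega^C$, with an exponent independent of $A$. Fourier inversion and (10) give, for large $A$,
$$|\mathbb E_Q\mathcal T(w\phi_n(G*\psi_\Omega))|\le C\Omega^D\|G\|_{L^1}\Omega^{1-A}\le C\Omega^{-k}.$$
Thus $|\mathbb E_Q\mathcal T(\chi g)|\le C\Omega^{-k}$. The second bound in (11) handles the term $\langle\nabla\chi,mg\rangle$, and we conclude that
$$|\mathbb E_Q[\chi\bar f]|\le C\Omega^{-k}.\tag{15}$$

**Step 4: Removing the truncation.** We have $\mathbb E_Ph_0=0$ and $S(Q)\le e^{-n}\le\Omega^{-k}$. So (6) and (15) give $\mathbb E_Q[(1-\chi)h_0]\le C\Omega^{-k}$. For a test function $f$, we have $|\bar f|\le Cr^q\le Ch_0$ on the support of $1-\chi$. Together with (15), this gives $|\mathbb E_Q\bar f|\le C\Omega^{-k}$. ∎

*Proof of Corollary 3.4.* Fix $\omega_0$ and $\eta$ with $0\in\Sigma(\eta)$. By (6), we may assume that $\lambda_n$, and hence $n$, is large. By (4), there is a fixed $t$ such that $n'=\lfloor n/t\rfloor$ satisfies
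$$e^{-\ell_n}\le\eta e^{-A\ell_{n'}},\qquad\lambda_{n'}\ge\lambda_n/(2t).$$
Take $\Omega=c_1\lambda_{n'}/2$. Then $\lambda_i\le i=\lceil A\log\Omega\rceil\le\lambda_{n'}/2\le n'$, so Theorem 3.3 applies at level $n'$ with $\xi=0$. ∎

### 6.5 Alternatives with small DKSD

In a radial model, $2b=\mu\nabla\log(\mu p)$. Put $\varpi=w\mu p$. Conditions 2.1 and 2.2 and integration along rays give
$$|\nabla\log\varpi|\le CN(r)/r,\qquad\varpi\ge e^{-CN(r)}.\tag{16}$$
A vector field $\nu$ is called radial if $\nu(Ox)=O\nu(x)$ for every orthogonal matrix $O$.

**Lemma 6.3** (Radial perturbations). *Let $\nu$ be a locally bounded radial field with $\int|\nu|r^{q-1-s}dx<\infty$ and*
$$\int\langle\nu,x\rangle r^{q-2-s}dx=0.\tag{17}$$
*Let $u$ be the radial, locally Lipschitz function with $u(0)=0$ and $\nabla u=\nu/\varpi$. Suppose that $u$ is bounded below and $\mathbb E_P[|u|r^q]<\infty$. For small $c>0$, the measure $Q=\{1+c(u-\mathbb E_Pu)\}P$ belongs to $\mathcal P_q$, and*
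$$S(Q)^2=c^2\int|\hat\nu|^2d\Lambda.$$

*Proof.* Integrating by parts with the cutoffs $\chi_R$ gives $\mathbb E_Q\mathcal Tg=-c\int\langle\nu,g\rangle w^{-1}dx$ for $g\in\mathcal H_K$. The squared norm of this functional is the sum of its squared norms for the two kernels in (2).

The first kernel contributes $c^2\iint\Phi(x-y)\langle\nu(x),\nu(y)\rangle\,dx\,dy=c^2\int|\hat\nu|^2d\Lambda$. The second contributes zero. Indeed, $\nu$ is odd, and the matrix $\int\nu x^\top r^{q-2-s}dx$ is a multiple of $I$ whose trace vanishes by (17). ∎

We use two classical constructions. The first is the spherical wave $\mathrm j(x)$, the average of $e^{\mathrm i\langle\theta,x\rangle}$ over unit vectors $\theta$. Its spectrum is the unit sphere. With $\vartheta=(D-1)\pi/4$ and some $c_D>0$, the Bessel asymptotics give
$$\mathrm j(x)=c_D|x|^{-(D-1)/2}\{\cos(|x|-\vartheta)+O(|x|^{-1})\}.\tag{18}$$

The second is a product of dilated band-limited functions, as in Ingham [1934]. Given $\tau>0$, choose $B'\ge1$ so that
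$$\sigma(B'x/a_j)\le e^{-\tau}(a_j/|x|)^2\quad\text{for }|x|\ge a_j.\tag{19}$$
For $|x|\ge1$, exactly $\lfloor N(|x|)\rfloor$ indices satisfy $a_j\le|x|$. Also $\sum_ja_j^{-2J}<\infty$. By Lemma 7.2, any product $G$ of these factors over distinct indices therefore satisfies
$$-\log G+|x|\,|\nabla\log G|\le C|x|^{2J}.\tag{20}$$

*Proof of Theorem 3.5.* (a) Let $\psi\ge0$ be a nonzero radial Schwartz function with spectrum in $B(0,t/2)$. Take $\nu=(|x|^2-z)\psi(x)x$, with $z$ chosen to satisfy (17). Then $\hat\nu(0)=0$, so $\hat\nu=0$ holds $\Lambda$-almost everywhere. The function $u$ is nonconstant and eventually nondecreasing along rays, hence bounded below.

It remains to check integrability. Conditions 2.1 and 2.2 imply $\langle x,\nabla\log(\mu p)\rangle\to-\infty$. For each $\Gamma$, the function $|x|^\Gamma\mu p$ thus decreases along rays beyond some radius $y_0$. For $|x|\ge y_0$,
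$$|x|^\Gamma\mu p\,|u|\le C+\int_{y_0}^\infty y^\Gamma|\nu/w|(ye_1)\,dy<\infty.$$
Since $1/\mu$ grows at most polynomially, Lemma 6.3 applies.

(b) Let $G=\prod_{j\ge j_1}\sigma(B'x/a_j)$. This function is positive by (20). For large $\tau$, (16) and (19) give $G+G/\varpi\le Ce^{-N(r)}$, with $C$ depending on $j_1$. The spectrum of $G$ lies in the ball of radius $B'\sum_{j\ge j_1}1/a_j$, which is as small as we wish for large $j_1$.

Choose distinct $\Omega_1,\Omega_2\in(t_1,t_2)$, and set
$$\nu=G\,\nabla\{z_1\mathrm j(\Omega_1x)+z_2\mathrm j(\Omega_2x)\},$$
where $(z_1,z_2)\ne0$ is chosen to satisfy (17). For large $j_1$, the spectrum of $\nu$ lies in the shell. The function $u$ is bounded and nonconstant, so Lemma 6.3 applies.

If $\mu\asymp r^2$, then $\varpi\ge cr^{-C}$. The same argument works with $G=\sigma(\epsilon x)^l$, taking first $l$ large and then $\epsilon$ small. ∎

**Lemma 6.4** (Oscillating alternatives). *In a radial model there is $B'\ge1$ with the following property. If $n$ and $\Omega$ are large and $2B'\lambda_n\le\Omega\le n^2$, there is $Q$ with $\frac12\le dQ/dP\le\frac32$ and $S(Q)^2\le\int|\hat\nu|^2d\Lambda$, where*
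$$|\hat\nu(\omega)|\le n^C\min\{1,(ea_n|\omega|/n)^n\}\ \text{ for all }\omega,\qquad|\hat\nu(\omega)|\le e^{-n}\ \text{ for }|\omega|<\Omega/2.\tag{21}$$
*Moreover, $|\mathbb E_Qf-\mathbb E_Pf|\ge c\Omega^{-k}$ for some $f\in C_c^\infty$ with $\|\nabla^lf\|\le1$ for $0\le l\le k$.*

*Proof.* **Step 1: A field with a spectral gap.** For a unit vector $(z_1,z_2)$, put
$$G=\prod_{j\le n}\sigma(B'x/a_j),\qquad Z=\Omega^{(D-1)/2}|x|^{2D}\{z_1\mathrm j(\Omega x)+z_2\mathrm j(2\Omega x)\},\qquad\nu_0=G\nabla Z.$$
We have $|Z|\le Cr^{2D}$ by (18), and $|\nabla Z|\le n^Cr^{2D}$. Let $\mathbb B=B(0,a_n)$. For $n>3D$, (19) gives
$$\int_{\mathbb B^c}|\nu_0|\,(|x|/a_n)^n\,dx\le n^Ce^{-\tau n}.\tag{22}$$
The spectrum of $G$ lies in $B(0,\Omega/2)$, so $\hat\nu_0$ vanishes for $|\omega|<\Omega/2$. In particular, $\nu_0$ is orthogonal to all polynomial fields of degree at most $n$.

**Step 2: Truncation with vanishing moments.** Every polynomial field $\pi$ of degree at most $n$ satisfies
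$$|\pi(x)|\le C^n\max(1,|x|/a_n)^n\|\pi\|_{L^2(\mathbb B)}.\tag{23}$$
This follows by expanding in Legendre polynomials on the inscribed cube.

Let $\pi^*$ be the polynomial field of degree at most $n$ that represents $\pi\mapsto\int_{\mathbb B^c}\langle\nu_0,\pi\rangle$ in $L^2(\mathbb B)$. It is radial by uniqueness. By (22) and two uses of (23),
$$\sup_{\mathbb B}|\pi^*|\le C^{2n}n^Ce^{-\tau n},$$
with $C$ independent of $\tau$.

Define $\nu=(\nu_0+\pi^*)1_{\mathbb B}$ and $V=G/\varpi$. By (16) and (19), we can fix $\tau$ so large that
$$\|\nu-\nu_0\|_{L^1}\le e^{-n},\qquad\text{and on }\mathbb B,\quad|\pi^*|\le e^{-n}\varpi,\quad V\le Ce^{-N(r)}.$$
The first inequality proves the second bound in (21). The field $\nu$ is supported in $\mathbb B$, has $L^1$-norm at most $n^C$, and has vanishing moments up to order $n$. Taylor's formula for the exponential gives the first bound in (21). Since $\nu$ is linear in $(z_1,z_2)$, we can choose this unit vector to satisfy (17).

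**Step 3: The density and the test function.** On $\mathbb B$, the function $u$ of Lemma 6.3 equals $VZ+u_1$, where $\nabla u_1=\pi^*/\varpi-Z\nabla V$. By (16) and (20),
$$|\nabla u_1|\le e^{-n}+Cr^Ce^{-N(r)}.$$
Hence $u_1$ is uniformly bounded and Lipschitz on $\mathbb B$. Since $u$ is constant outside $\mathbb B$, we have $|u|\le C$ everywhere. Lemma 6.3, with a fixed small $c$, provides $Q$.

Let $\zeta\ge0$ be a nonzero smooth radial function supported in $\{1/2<|x|<1\}$. On this annulus, $V\ge c$ by (20). By (18), we also have $Z=c_D|x|^{(3D+1)/2}\tilde Z+O(1/\Omega)$ there, where
$$\tilde Z=z_1\cos(\Omega|x|-\vartheta)+2^{-(D-1)/2}z_2\cos(2\Omega|x|-\vartheta).$$
Radial integration by parts gives, uniformly in $(z_1,z_2)$,
$$\int\zeta\tilde Z(u_1-\mathbb E_Pu)\,p\,dx=O(1/\Omega),\qquad\int\zeta\tilde Z^2dx\ge c-O(1/\Omega).$$
Therefore $\int\zeta\tilde Z\,d(Q-P)\ge c$ for large $\Omega$. Take $f=c\Omega^{-k}\zeta\tilde Z$. ∎

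*Proof of Theorem 3.6.* Apply Lemma 6.4 with $\Omega=2B'\lambda_n$. Since $\Lambda$ has compact support,
$$S(Q)\le C\min\{e^{-n},(Ca_n/n)^n\}\le e^{-c\ell_n}.$$
For the last inequality, use the second term when $n/a_n$ exceeds a large constant, and the first term otherwise. Now replace $n$ by a fixed large multiple and use (4). The test function in Lemma 6.4 is 1-Lipschitz, and it belongs to $\mathcal F_q$ when $k=3$. ∎

*Proof of Corollary 4.1.* For $\gamma>1$, we have $\lambda_n\asymp n^{1-1/\gamma}$ and $\ell_n\asymp n\log n$. For $\gamma=1$, we have $\lambda_n\asymp\log n$ and $\ell_n\asymp n$. The band-limited column now follows from Corollary 3.4, Theorems 3.5(b) and 3.6, and (6).

For the EQ kernel, Theorem 3.3 with $n=i$, $\eta=e^{-C\Omega^2}$ and $\Omega=c\sqrt t$ gives the upper bound $Ct^{-k/2}$. Corollary 3.4 gives the upper bound for $\gamma>2$.

The lower bounds come from Lemma 6.4. If $\gamma\le2$, then $\lambda_n\le2\sqrt n$. Taking $\Omega=4B'\sqrt n$ gives
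$$S(Q)^2\le e^{-2n}+n^C\Lambda\{|\omega|\ge\Omega/2\}\le e^{-cn}.$$
If $\gamma>2$, take $\Omega=2B'\lambda_n$. Since $\int|\omega|^{2n}d\Lambda\le(Cn)^n$, we obtain $S(Q)^2\le C^nn^{-(1-2/\gamma)n}$. Choose $n\asymp t$ in the first case and $n\asymp t/\log t$ in the second. ∎

## 7 Auxiliary results

### 7.1 Results from previous work

The following lemma is a finite-order form of the argument of Bang [1953]; see also Nazarov et al. [2004].

**Lemma 7.1** (Propagation of smallness). *Let $0<\beta_1\le\dots\le\beta_n$. Suppose that $F\in C^n([0,t_*];\mathbb C)$ satisfies*
$$|F^{(j)}|\le\beta_1\cdots\beta_j,\qquad|F^{(j)}(0)|\le e^{-n}\beta_1\cdots\beta_j\qquad(0\le j\le n).$$
*If $0\le i\le n$ and $t_*\le e^{-1}\sum_{l=i+1}^n1/\beta_l$, then $|F(t_*)|\le e^{-i}$.*

*Proof.* Put $y_j=|F^{(j)}|/(e^j\beta_1\cdots\beta_j)$ and $y=\max_jy_j$, so that $y(0)\le e^{-n}$. Suppose $y(t_0)\le e^{-l}$. For $j\ge l$ we always have $y_j\le e^{-l}$. For $j<l$ and $t\ge t_0$,
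$$y_j(t)\le e^{-l}+e\beta_l\int_{t_0}^ty.$$
Grönwall's inequality gives $y(t)\le e^{-(l-1)}$ as long as $t-t_0\le1/(e\beta_l)$. Iterate over $l=n,\dots,i+1$. ∎

### 7.2 A band-limited window

**Lemma 7.2.** *Fix an integer $J$ with $2J>\kappa_1$. There is a smooth radial function $\sigma$, with spectrum in the unit ball, such that $0<\sigma\le\min(1,Cr^{-2})$, every derivative of $\log\sigma$ of positive order is bounded, and*
$$-\log\sigma(x)+|x|\,|\nabla\log\sigma(x)|\le C\min(|x|^{2J},|x|^{\kappa_0}).$$

*Proof.* Let $\psi$ be the square of the Fourier transform of a nonzero, nonnegative, smooth radial function supported in $B(0,1/(2J))$. Then $\psi\ge0$ and $\hat\psi\ge0$. The function $r^{-2}$ is a mixture of Gaussians. Hence $\sigma_0=c\,r^{-2}*\psi$, normalized by $\sigma_0(0)=1$, is the characteristic function of a symmetric law on $B(0,1/J)$. In particular, $0\le1-\sigma_0\le C|x|^2$ and $|\nabla\sigma_0|\le C|x|$.

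The inequality $r(x+y)\le\sqrt2\,r(x)r(y)$ gives $\sigma_0\asymp r^{-2}$ and $\|\nabla^l\sigma_0\|\le Cr^{-2-l}$ for each fixed $l$.

Set $\sigma=1-(1-\sigma_0)^J$. Its spectrum lies in the unit ball, and $\sigma_0\le\sigma\le J\sigma_0$. It follows that $\|\nabla^l\log\sigma\|\le Cr^{-l}$ for $l\ge1$. The left side of the claimed inequality is $O(|x|^{2J})$ near zero and $O(\log|x|)$ at infinity. ∎

### 7.3 Stein factors without Wasserstein decay

The next lemma replaces the Stein factors of Erdogdu et al. [2018] in our argument.

**Lemma 7.3.** *Assume Condition 2.3 and fix $q'\ge0$. There is $C$ with the following property. If $f\in C^k$ and $\|\nabla^lf\|\le r^{q'}$ for $0\le l\le k$, then $\mathcal Tg=f-\mathbb E_Pf$ has a solution $g\in C^k$ with $\|\nabla^lg\|\le Cr^C$ for $0\le l\le k$.*

*Proof.* Recall from Section 6.2 that $P$ has all moments. Put $\bar f=f-\mathbb E_Pf$ and
$$Y=-mx/r^2,\qquad H_0=\mathcal T(-x/r^2),\qquad\varkappa=\|\nabla Y\|+|Y|/r.$$
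Conditions 2.2 and 2.3 give $\varkappa\to0$ at infinity, and (5) gives $\liminf_{|x|\to\infty}H_0\ge\alpha$. For any $\Gamma>0$, we can therefore choose $\zeta\in C_c^\infty$ such that
$$H:=H_0+\zeta\ge\alpha/2+\Gamma\varkappa.$$
Let $X_t$ be the flow of the Lipschitz field $-Y$, started at $x$, and define
$$u(x)=\int_0^\infty\bar f(X_t)\exp\Big(-\int_0^tH(X_{t'})\,dt'\Big)dt.$$

Write $\Theta_t=\exp\int_0^t\varkappa(X_{t'})\,dt'$ and $\Xi_t=(1+t)r(x)\Theta_t$. Grönwall's inequality gives $r(X_t)\le r(x)\Theta_t$ and $\|\nabla_xX_t\|\le\Theta_t$. Each higher derivative of $X_t$ solves the same linearized equation, with a forcing term that is polynomial in lower derivatives of $X_t$ and in derivatives of $Y$ at $X_t$. By induction, all derivatives of $X_t$ up to order $k$ are bounded by a constant times a fixed power of $\Xi_t$.

The derivatives up to order $k$ of the integrand defining $u$ are thus bounded by
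$$C\,\Xi_t^{\Gamma_0}\exp\Big(-\int_0^tH(X_{t'})\,dt'\Big).$$
The exponent $\Gamma_0$ does not depend on $\zeta$, because $\zeta$ has compact support. Taking $\Gamma=\Gamma_0$ makes this at most $C\{(1+t)r(x)\}^{\Gamma}e^{-\alpha t/2}$. Hence $u\in C^k$ and $\|\nabla^lu\|\le Cr^\Gamma$ for $l\le k$.

Differentiating along the flow gives $\langle Y,\nabla u\rangle+Hu=\bar f$, that is,
$$\mathcal T(-ux/r^2)=\bar f-\zeta u.$$
By Stein's identity, the compactly supported $C^k$ function $\rho_0=p\zeta u$ has integral zero.

We finish with the compactly supported Poincaré lemma. Fix $\psi\in C_c^\infty(\mathbb R)$ with $\int\psi=1$, and for $1\le d\le D$ put
$$\rho_d(x)=\psi(x_1)\cdots\psi(x_d)\int\rho_0\,dx_1\cdots dx_d,\qquad v_d(x)=\int_{-\infty}^{x_d}(\rho_{d-1}-\rho_d)\,dx_d.$$
Since $\rho_D=0$, we have $\operatorname{div}v=\rho_0$. The field $v$ is supported in a fixed cube and is uniformly bounded in $C^k$. The definition of $b$ and Condition 2.3 show that $p\in C^k$. Therefore $g=-ux/r^2+(pm)^{-1}v$ has the required properties. ∎
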